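# A SHORT CONVERGENCE PROOF FOR GIBBS SAMPLING WITH QUANTUM VARIANCE REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem for QSVRG-LMC, a quantum variance-reduced Langevin sampler for $\pi\propto e^{-f}$, where $f=\frac1n\sum_{i=1}^n f_i$ has smooth components and $\pi$ satisfies a log-Sobolev inequality. We compare a whole epoch of the algorithm with the exact diffusion through one change-of-measure inequality, which we use twice. Applied to the endpoint of the path, it contracts the KL divergence. Applied to an increment, it controls the discretization error and the gradient noise together. No Fokker–Planck calculation for the algorithm, gradient moment estimate, or variance recursion is needed. The argument also permits larger steps, which improves the dependence of the query bound on the dimension and the condition number.

## 1 INTRODUCTION

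Many computations in Bayesian statistics and statistical physics require a sample from a Gibbs distribution

$$\pi(\mathbf x)\propto e^{-f(\mathbf x)},\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad \mathbf x\in\mathbb R^d .$$

Langevin Monte Carlo (LMC) produces an approximate sample by iterating

$$\mathbf x_{k+1}=\mathbf x_k-\eta\,\mathbf g_k+\sqrt{2\eta}\,\boldsymbol\xi_k, \tag{1}$$

where $\boldsymbol\xi_k$ is a fresh standard Gaussian vector and $\mathbf g_k$ estimates $\nabla f(\mathbf x_k)$. An exact gradient costs $n$ queries. The SVRG estimator of Johnson & Zhang (2013) pays this price once per epoch of $m$ steps, and in between estimates only the change in the gradient.

The paper *Faster Sampling from Gibbs Distributions with Quantum Variance Reduction* (Anonymous) estimates this change by quantum mean estimation. Its Main Theorem for QSVRG-LMC, Theorem 4.9, states that $\tilde{\mathcal O}(n+n^{1/3}/\epsilon)$ queries give KL error $\epsilon$ under a log-Sobolev inequality (LSI), with the other parameters fixed. We reprove this theorem for the same algorithm, under the same assumptions, and with the same dependence on every parameter. That paper also states two theorems on Hamiltonian Monte Carlo, which it obtains by inserting variance bounds into a theorem of Zou & Gu (2021). We do not treat those.

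The existing proof has four stages:

1. It differentiates the KL divergence along one step, using a conditional Fokker–Planck equation.
2. It bounds $\mathbb E\|\nabla f(\mathbf x_k)\|^2$ through an optimal coupling and Talagrand's inequality.
3. It solves a recursion that bounds the variance of $\mathbf g_k$ by the KL divergences of all earlier iterates in the epoch.
4. It solves the resulting KL recursion, which has memory $m$, by strong induction.

Stages 2–4 arise because the distance traveled during an epoch is estimated by adding up gradients. For the stationary diffusion this is unnecessary, since the drift cancels when a path is compared with its time reversal. An increment is therefore an average of two Gaussian vectors, whatever the potential. We transfer this fact to the algorithm at the price of a relative entropy between path laws. The same transfer, applied to hypercontractivity, replaces stage 1. What remains is one linear inequality in one unknown.

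**Table 1:** Guarantees in KL divergence under LSI with constant $\alpha$. Here $L$ is the smoothness constant and $\kappa=L/\alpha$. Constants and logarithms are omitted.

| Analysis | Algorithm | Admissible step size | Queries |
|---|---|---|---|
| Kinoshita & Suzuki (2022) | SVRG-LMC | $\frac{\alpha}{L^2m}$ | $\kappa^2(n+dn^{1/2}/\epsilon)$ |
| Anonymous, Theorems 4.8 and 4.9 | QSVRG-LMC | $\frac{\alpha}{L^2m}$ | $\kappa^2(nd^{1/2}+d^{3/2}n^{1/3}/\epsilon)$ |
| Theorems 4.6 and 4.7 below | QSVRG-LMC | $\frac{\alpha}{L^2}\wedge\frac1{\alpha m}$ | $\kappa^2(nd^{1/2}+d^{3/2}n^{1/3}/\epsilon)$ |
| Corollary 4.8 below ($\epsilon\le d$) | QSVRG-LMC, retuned | $\frac{\alpha}{L^2}\wedge\frac1{\alpha m}$ | $n+\kappa^2d^{4/3}n^{1/3}/\epsilon$ |

## 2 RELATED WORK

The theorem we reprove also appears as Theorem 2.6 of Ozgul et al. (2025), with the same intermediate results. Its proof follows the analysis of classical SVRG-LMC by Kinoshita & Suzuki (2022), which extends the interpolation method of Vempala & Wibisono (2019). These are the closest earlier works. For recursive estimators such as PAGE, Balasubramanian et al. (2022) and Sahin et al. (2026) obtain Fisher information guarantees by adding the estimator error to a Lyapunov function. That approach avoids a recursion with memory, but retains counterparts of stages 1–3. Chen et al. (2026) obtain high-accuracy finite-sum guarantees with a different sampler. Our complexity comparisons concern the SVRG Langevin algorithms only.

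The ingredients of our proof are known. Girsanov's theorem was applied to LMC by Dalalyan (2017) and to stochastic gradients by Raginsky et al. (2017). Our Lemma 4.3 is the easy half of the formula of Boué & Dupuis (1998), derived as in Lehec (2013), with a random starting point. The cancellation of the drift is the forward–backward decomposition of Lyons & Zheng (1988).

The link between hypercontractivity and entropy contraction goes back to Ahlswede & Gács (1976); see Carlen & Cordero-Erausquin (2009) for the underlying duality. Salez (2026) gives the contraction factor $p/q$ for a hypercontractive kernel, and Lemma 4.4 is a perturbed form of that estimate. Changes of measure are also used to control discretization error by Chewi et al. (2022) and Altschuler & Chewi (2024), and Pedrotti & Whalley (2026) exploit cancellations along the stationary diffusion in Wasserstein distance. Our contribution is to combine these ideas over an epoch so that the Girsanov cost bounds itself.

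### 2.1 PRELIMINARIES

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the norm of $L^q(\pi)$, and $\wedge,\vee$ for minimum and maximum. The symbol $\tilde{\mathcal O}$ hides polylogarithmic factors. The law of $\mathbf x_k$ is $\mu_k$.

**Quantum computation:** A query is one use of the unitary $|\mathbf x\rangle|i\rangle|0\rangle\mapsto|\mathbf x\rangle|i\rangle|\nabla f_i(\mathbf x)\rangle$ or its inverse. The iterates are classical random vectors. The mean estimation routine makes a random number of queries, so query counts are expectations.

**Metrics:** We use $\mathrm{KL}(\rho\|\pi)=\mathbb E_\rho\log\frac{\rho}{\pi}$, the relative Fisher information $\mathrm{FI}(\rho\|\pi)=\mathbb E_\rho\|\nabla\log\frac\rho\pi\|^2$, the total variation distance $\mathrm{TV}$, and the 2-Wasserstein distance $\mathrm W_2$.

## 3 BACKGROUND

This section states the published results that we use. None of them concerns a discretized diffusion or SVRG.

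### 3.1 Entropy and the Langevin Diffusion

**Entropy duality** (Donsker–Varadhan). For probability measures $\rho,\nu$ and measurable $F$ bounded below,

$$\mathbb E_\rho F\le \mathrm{KL}(\rho\|\nu)+\log\mathbb E_\nu e^{F}. \tag{2}$$

Moreover, $\mathrm{KL}(\rho\|\nu)$ is the supremum of $\mathbb E_\rho F-\log\mathbb E_\nu e^F$ over bounded measurable $F$.

**Girsanov's bound** (Lehec, 2013, Proposition 1). If $\mathbf B$ is a Brownian motion on a filtered probability space and $\mathbf u$ is progressively measurable, then, for paths on $[0,\tau]$,

$$\mathrm{KL}\Big(\mathrm{Law}\big(\mathbf B+\textstyle\int_0^\cdot\mathbf u_s\,\mathrm ds\big)\,\Big\|\,\mathrm{Law}(\mathbf B)\Big)\le\displaystyle\frac12\,\mathbb E\int_0^\tau\|\mathbf u_s\|^2\,\mathrm ds. \tag{3}$$

**Reversibility** (Bakry et al., 2014). When $\nabla f$ is Lipschitz, the Langevin equation

$$\mathbf Y_t=\mathbf Y_0-\int_0^t\nabla f(\mathbf Y_s)\,\mathrm ds+\sqrt2\,\mathbf B_t \tag{4}$$

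has a unique solution for every continuous driving path. The solution depends continuously on that path and on $\mathbf Y_0$. With Brownian driving and $\mathbf Y_0\sim\pi$, the paths $(\mathbf Y_u)_{u\in[s,t]}$ and $(\mathbf Y_{s+t-u})_{u\in[s,t]}$ have the same law.

**Consequences of LSI.** Suppose that $\mathrm{KL}(\rho\|\pi)\le\frac1{2\alpha}\mathrm{FI}(\rho\|\pi)$ for all $\rho$. Let $P_th(\mathbf x)=\mathbb E[h(\mathbf Y_t)\mid\mathbf Y_0=\mathbf x]$. Hypercontractivity (Gross, 1975; Bakry et al., 2014, Theorem 5.2.3) states that

$$\|P_th\|_q\le\|h\|_p\qquad\text{for } p>1,\quad q=1+(p-1)e^{2\alpha t}. \tag{5}$$

This is the LSI in integrated form. For $h>0$ and $\rho\propto(P_th)^q\pi$, the time derivative of $\log\|P_th\|_q$ is $\frac{q-1}{q^2}\big(2\alpha\,\mathrm{KL}(\rho\|\pi)-\mathrm{FI}(\rho\|\pi)\big)\le0$.

The LSI also implies $\mathbb E_\pi e^{c\|\mathbf x\|^2}<\infty$ for some $c>0$ (Bakry et al., 2014, Section 5.4), and Talagrand's inequality $\frac\alpha2\mathrm W_2(\rho,\pi)^2\le\mathrm{KL}(\rho\|\pi)$ (Otto & Villani, 2000; Bobkov et al., 2001).

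### 3.2 Quantum Mean Estimation

The algorithm is defined in terms of the following routine.

**Lemma 3.1** (Sidford & Zhang, 2023, Theorem 4). *Let $\mathbf V$ be a random vector in $\mathbb R^d$ with $\mathbb E\|\mathbf V-\mathbb E\mathbf V\|^2\le\sigma^2$, and let $0<\hat\sigma\le\sigma$. Suppose a unitary prepares $\sum_{\mathbf v}\sqrt{\Pr(\mathbf V=\mathbf v)}\,|\mathbf v\rangle|\mathrm{garbage}(\mathbf v)\rangle$. An expected $\tilde{\mathcal O}(d^{1/2}\sigma/\hat\sigma)$ uses of this unitary and its inverse suffice to produce an unbiased estimate of $\mathbb E\mathbf V$ with mean squared error at most $\hat\sigma^2$.*

## 4 FINITE-SUM SAMPLING UNDER A LOG-SOBOLEV INEQUALITY VIA CHANGE OF MEASURE

**Assumption 4.1** (Smooth Components). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2** (Log-Sobolev Inequality). There is $\alpha>0$ such that $\mathrm{KL}(\rho\|\pi)\le\frac1{2\alpha}\mathrm{FI}(\rho\|\pi)$ for all $\rho$.

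Both assumptions are in force from now on. We also take $\mathrm{KL}(\mu_0\|\pi)<\infty$, since the bounds are otherwise vacuous.

> **Algorithm 1** QSVRG-LMC (Anonymous)
>
> **input** $\mathbf x_0\sim\mu_0$, step size $\eta$, epoch length $m$, accuracy parameter $b\ge1$, number of steps $K$.
>
> For $k=0,\dots,K-1$:
> 1. If $m$ divides $k$, set $\tilde{\mathbf x}=\mathbf x_k$ and compute $\mathbf g_k=\nabla f(\tilde{\mathbf x})$ exactly.
> 2. Otherwise, obtain $\mathbf g_k$ from Lemma 3.1 with $\hat\sigma=L\|\mathbf x_k-\tilde{\mathbf x}\|/b$ and $\mathbf V=\nabla f_i(\mathbf x_k)-\nabla f_i(\tilde{\mathbf x})+\nabla f(\tilde{\mathbf x})$, where $i$ is uniform on $\{1,\dots,n\}$.
> 3. Compute $\mathbf x_{k+1}$ by Eq. (1).
>
> **output** $\mathbf x_K$.

The vector $\mathbf V$ is prepared with $\mathcal O(1)$ queries. Its mean is $\nabla f(\mathbf x_k)$, and its variance is at most $\mathbb E_i\|\nabla f_i(\mathbf x_k)-\nabla f_i(\tilde{\mathbf x})\|^2\le L^2\|\mathbf x_k-\tilde{\mathbf x}\|^2$. Step 2 therefore costs $\tilde{\mathcal O}(d^{1/2}b)$ queries, and at every iteration

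$$\mathbb E\big[\|\mathbf g_k-\nabla f(\mathbf x_k)\|^2\,\big|\,\mathbf x_0,\dots,\mathbf x_k\big]\le\frac{L^2}{b^2}\|\mathbf x_k-\tilde{\mathbf x}\|^2. \tag{6}$$

This is the only estimate on $\mathbf g_k$ that we need. In particular, we do not use unbiasedness.

### 4.1 Analysis of One Epoch

Fix $1\le\ell\le m$ and put $\tau=\ell\eta$. Realize the Gaussian vectors in Eq. (1) as normalized increments of a Brownian motion $\mathbf B$, and set

$$\mathbf X_t=\mathbf x_0-\int_0^t\mathbf g_{\lfloor s/\eta\rfloor}\,\mathrm ds+\sqrt2\,\mathbf B_t,\qquad 0\le t\le\tau,$$

so that $\mathbf X_{k\eta}=\mathbf x_k$. We use the filtration that reveals $\mathbf x_0$ at time $0$, $\mathbf g_k$ at time $k\eta$, and $\mathbf B_t$ at time $t$. In it, $\mathbf B$ is still a Brownian motion. The analysis involves two numbers, the initial divergence and the Girsanov cost:

$$H=\mathrm{KL}(\mu_0\|\pi),\qquad \mathcal E=\frac14\int_0^\tau\mathbb E\|\mathbf g_{\lfloor t/\eta\rfloor}-\nabla f(\mathbf X_t)\|^2\,\mathrm dt .$$

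**Lemma 4.3** (Change of Measure). *Let $F$ be a measurable function on $C([0,\tau];\mathbb R^d)$ that is bounded below, and let $h(\mathbf x)=\mathbb E[e^{F(\mathbf Y)}\mid\mathbf Y_0=\mathbf x]$. For every $q\ge1$,*

$$\mathbb E F(\mathbf X)\le\mathcal E+\frac Hq+\log\|h\|_q .$$

The next two lemmas come from two choices of $F$.

**Lemma 4.4** (Endpoint Lemma). $\ \mathrm{KL}(\mu_\ell\|\pi)\le e^{-3\alpha\tau/2}H+4\mathcal E$.

**Lemma 4.5** (Increment Lemma). *For $0\le s\le t\le\tau$,*

$$\mathbb E\|\mathbf X_t-\mathbf X_s\|^2\le8(t-s)\Big(\mathcal E+H+\frac d2\Big).$$

### 4.2 Convergence and Query Complexity

Both contributions to $\mathcal E$ are controlled by squared increments. The discretization error involves an increment over time at most $\eta$. The gradient noise involves an increment over time at most $m\eta$, with weight $1/b^2$. When $m\le b^2$, Lemma 4.5 thus gives $\mathcal E\le4L^2\eta\tau(\mathcal E+H+d/2)$. Solving for $\mathcal E$ and substituting into Lemma 4.4 yields the following.

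**Theorem 4.6** (Convergence of QSVRG-LMC). *If $m\le b^2$ and $\eta\le\frac{\alpha}{48L^2}\wedge\frac1{6\alpha m}$, then for all $k\ge0$,*

$$\mathrm{KL}(\mu_k\|\pi)\le e^{-\alpha\eta k}\,\mathrm{KL}(\mu_0\|\pi)+\frac{10\,\eta dL^2}{\alpha}.$$

For $\epsilon>0$, write $\Lambda=1\vee\log\big(2\,\mathrm{KL}(\mu_0\|\pi)/\epsilon\big)$.

**Theorem 4.7** (Main Theorem for QSVRG-LMC; Theorem 4.9 of Anonymous). *Under Assumptions 4.1 and 4.2, let $\epsilon>0$ and run Algorithm 1 with $b=\lceil n^{1/3}\rceil$, $m=b^2$,*

$$\eta=\frac{\epsilon\alpha}{20dL^2}\wedge\frac{\alpha}{48L^2m},\qquad K=\Big\lceil\frac{\Lambda}{\alpha\eta}\Big\rceil=\mathcal O\Big(\frac{L^2\Lambda}{\alpha^2}\Big(n^{2/3}+\frac d\epsilon\Big)\Big).$$

*Then $\mathrm{KL}(\mu_K\|\pi)$, $\mathrm{TV}(\mu_K,\pi)^2$ and $\frac\alpha2\mathrm W_2(\mu_K,\pi)^2$ are all at most $\epsilon$, and the number of queries is*

$$\tilde{\mathcal O}\Big(\frac{L^2\Lambda}{\alpha^2}\Big(nd^{1/2}+\frac{d^{3/2}n^{1/3}}{\epsilon}\Big)\Big).$$

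The original statement writes $\log\mathrm{KL}(\mu_0\|\pi)$ in place of $\Lambda$ and absorbs $\log(1/\epsilon)$ into $\tilde{\mathcal O}$.

Theorem 4.6 allows larger steps than Theorem 4.7 uses. Taking advantage of this, and including the factor $d^{1/2}$ when balancing the two kinds of queries, gives a better bound.

**Corollary 4.8** (Retuned Parameters). *For $0<\epsilon\le d$, Algorithm 1 with suitable parameters attains the same accuracy using*

$$\tilde{\mathcal O}\Big(\Lambda\Big(n+\frac{L^2}{\alpha^2}\cdot\frac{d^{4/3}n^{1/3}}{\epsilon}\Big)\Big)$$

*queries.*

Appendix A proves the three lemmas. Appendix B proves the theorems and the corollary.

## REFERENCES

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4, 1976.

J. M. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.

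Anonymous. Faster sampling from Gibbs distributions with quantum variance reduction. Manuscript under double-blind review.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and M. Zhang. Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. In *COLT*, 2022.

S. G. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *Journal de Mathématiques Pures et Appliquées*, 80, 2001.

M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 26, 1998.

E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19, 2009.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

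S. Chewi, M. A. Erdogdu, M. B. Li, R. Shen, and M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. In *COLT*, 2022.

A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *Journal of the Royal Statistical Society, Series B*, 79, 2017.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

Y. Kinoshita and T. Suzuki. Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. In *NeurIPS*, 2022.

J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 2013. arXiv:1006.3028.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

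F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

G. Ozgul, X. Li, M. Mahdavi, and C. Wang. Quantum speedups for sampling and non-convex optimization with stochastic oracles. arXiv:2504.03626, 2025.

F. Pedrotti and P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. In *COLT*, 2017.

M. B. Sahin, A. E. Tanriverdi, B. Sharif, and A. Hashemi. Variance reduction for non-log-concave sampling with applications to inverse problems. arXiv:2606.16257, 2026.

J. Salez. Hyper-contractivity and entropy decay in discrete time. arXiv:2602.17305, 2026.

A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. In *NeurIPS*, 2023. arXiv:2308.01582.

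S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In *NeurIPS*, 2019.

D. Zou and Q. Gu. On the convergence of Hamiltonian Monte Carlo with stochastic gradients. In *ICML*, 2021.

## A PROOFS FOR ONE EPOCH

### A.1 Proof of Lemma 4.3

The path $\mathbf X$ solves Eq. (4) from $\mathbf x_0$, with $\mathbf B$ replaced by

$$\mathbf W_t=\mathbf B_t+\frac1{\sqrt2}\int_0^t\big(\nabla f(\mathbf X_s)-\mathbf g_{\lfloor s/\eta\rfloor}\big)\,\mathrm ds .$$

Given the starting point, $\mathbf X$ is therefore the same function of $\mathbf W$ as $\mathbf Y$ is of $\mathbf B$. Conditionally on $\mathbf x_0$, apply Eq. (2) to the laws of $\mathbf W$ and $\mathbf B$, and bound their divergence by Eq. (3). Averaging over $\mathbf x_0$ gives

$$\mathbb EF(\mathbf X)\le\mathcal E+\mathbb E_{\mu_0}\log h .$$

Eq. (2), applied to $\mu_0$, $\pi$ and the function $q\log h$, gives $\mathbb E_{\mu_0}\log h\le H/q+\log\|h\|_q$. □

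### A.2 Proof of Lemma 4.4

Let $\varphi:\mathbb R^d\to\mathbb R$ be bounded and measurable. In Lemma 4.3 take $F(\omega)=\varphi(\omega_\tau)/4$ and $q=1+3e^{2\alpha\tau}$. Then $h=P_\tau e^{\varphi/4}$, and Eq. (5) with $p=4$ gives $\|h\|_q\le(\mathbb E_\pi e^\varphi)^{1/4}$. Hence

$$\mathbb E_{\mu_\ell}\varphi-\log\mathbb E_\pi e^{\varphi}\le\frac4qH+4\mathcal E .$$

Take the supremum over $\varphi$, and note that $q\ge4e^{3\alpha\tau/2}$ by the AM–GM inequality. □

### A.3 Proof of Lemma 4.5

We may assume $s<t$. Let $\mathbf Y_0\sim\pi$ and define

$$\mathbf M_\pm=\pm(\mathbf Y_t-\mathbf Y_s)+\int_s^t\nabla f(\mathbf Y_u)\,\mathrm du .$$

By Eq. (4), $\mathbf M_+=\sqrt2(\mathbf B_t-\mathbf B_s)\sim\mathcal N(0,2(t-s)I)$. Reversing the path on $[s,t]$ turns $\mathbf M_+$ into $\mathbf M_-$, so $\mathbf M_-$ has the same law. Now $\mathbf Y_t-\mathbf Y_s$ is the average of $\mathbf M_+$ and $-\mathbf M_-$. By convexity, with $\boldsymbol\xi\sim\mathcal N(0,I)$,

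$$\mathbb E\exp\frac{\|\mathbf Y_t-\mathbf Y_s\|^2}{8(t-s)}\le\mathbb E\exp\frac{\|\mathbf M_+\|^2}{8(t-s)}=\mathbb E\,e^{\|\boldsymbol\xi\|^2/4}=2^{d/2}\le e^{d/2}.$$

The left side is $\|h\|_1$ for $F(\omega)=\|\omega_t-\omega_s\|^2/(8(t-s))$. Lemma 4.3 with $q=1$ gives the claim. □

## B PROOFS FOR QSVRG-LMC

### B.1 Proof of Theorem 4.6

Consider the first $\ell\le m$ steps, with the notation of Section 4.1. First, $\mathcal E$ is finite. Indeed, Eq. (2) with $F=c\|\mathbf x\|^2$ shows that $\mathbf x_0$ is square integrable. By Eqs. (1) and (6) and the linear growth of $\nabla f$, so is every $\mathbf g_k$ and $\mathbf x_k$.

For $0\le t<\tau$ and $k=\lfloor t/\eta\rfloor$, smoothness, Eq. (6) and Lemma 4.5 give

$$\begin{aligned}
\mathbb E\|\mathbf g_k-\nabla f(\mathbf X_t)\|^2
&\le2L^2\,\mathbb E\|\mathbf X_t-\mathbf X_{k\eta}\|^2+\frac{2L^2}{b^2}\,\mathbb E\|\mathbf X_{k\eta}-\mathbf X_0\|^2\\
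&\le16L^2\Big((t-k\eta)+\frac t{b^2}\Big)\Big(\mathcal E+H+\frac d2\Big).
\end{aligned}$$

Over $[0,\tau]$, the average of $t-k\eta$ is $\eta/2$, and the average of $t/b^2$ is $\ell\eta/(2b^2)\le\eta/2$. Therefore

$$\mathcal E\le4L^2\eta\tau\Big(\mathcal E+H+\frac d2\Big). \tag{7}$$

Put $z=\alpha\tau$ and $\beta=10\eta dL^2/\alpha$. The conditions on $\eta$ give $z\le1/6$ and $L^2\eta\tau\le z/48$. In particular $4L^2\eta\tau\le1/72$, so Eq. (7) yields

$$4\mathcal E\le18L^2\eta\tau\Big(H+\frac d2\Big)\le\frac{3z}8H+\frac{9z}{10}\beta .$$

For $0\le z\le1/6$ we have $e^{-z}-e^{-3z/2}\ge(1-\frac{3z}2)\frac z2\ge\frac{3z}8$ and $1-e^{-z}\ge z-\frac{z^2}2\ge\frac{9z}{10}$. Lemma 4.4 now gives $\mathrm{KL}(\mu_\ell\|\pi)\le e^{-z}H+(1-e^{-z})\beta$, that is,

$$\mathrm{KL}(\mu_\ell\|\pi)-\beta\le e^{-\alpha\eta\ell}\big(\mathrm{KL}(\mu_0\|\pi)-\beta\big),\qquad1\le\ell\le m. \tag{8}$$

Each epoch is a fresh run of the algorithm from the current iterate. Applying Eq. (8) to each complete epoch and then to the last partial one gives $\mathrm{KL}(\mu_k\|\pi)-\beta\le e^{-\alpha\eta k}(\mathrm{KL}(\mu_0\|\pi)-\beta)$ for all $k$. □

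### B.2 Proof of Theorem 4.7

We use the standard fact that $\alpha\le L$. To see it, let $\rho$ be the translate of $\pi$ by a unit vector. Then $\mathrm W_2(\rho,\pi)=1$ and $\mathrm{FI}(\rho\|\pi)\le L^2$, so $\frac\alpha2\le\mathrm{KL}(\rho\|\pi)\le\frac{L^2}{2\alpha}$.

Hence $\eta\le\alpha/(48L^2m)$ meets both step size conditions of Theorem 4.6. By the choice of $K$ and $\eta$, each term in that theorem is at most $\epsilon/2$, so $\mathrm{KL}(\mu_K\|\pi)\le\epsilon$. Pinsker's inequality $\mathrm{TV}^2\le\frac12\mathrm{KL}$ and Talagrand's inequality give the other two bounds.

Since $K\ge1/(\alpha\eta)\ge m$ and $n\le bm$, the exact gradients cost $n\lceil K/m\rceil\le2bK$ queries. Mean estimation costs $\tilde{\mathcal O}(d^{1/2}bK)$ queries. Substituting $b$ and $K$ gives the stated total. □

### B.3 Proof of Corollary 4.8

Let $N=48L^2d/(\alpha^2\epsilon)$, which is at least $48$, and choose

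$$\eta=\frac1{\alpha N},\qquad b=\big\lceil n^{1/3}d^{-1/6}\big\rceil,\qquad m=b^2\wedge\lfloor N/6\rfloor,\qquad K=\lceil\Lambda N\rceil .$$

Theorem 4.6 applies because $\epsilon\le d$. It gives $\mathrm{KL}(\mu_K\|\pi)\le\frac\epsilon2+\frac{10\epsilon}{48}\le\epsilon$, and the other two bounds follow as before.

As $K\ge m$, the exact gradients cost at most

$$\frac{2nK}m\le\frac{2nK}{b^2}+\frac{2nK}{\lfloor N/6\rfloor}=\mathcal O\big((nd)^{1/3}K+n\Lambda\big)$$

queries. If $b=1$, then $m=1$ and mean estimation is never called. Otherwise $d^{1/2}b\le2(nd)^{1/3}$, so mean estimation costs $\tilde{\mathcal O}((nd)^{1/3}K)$ queries. Substituting $K$ completes the proof. □
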